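# Learning Decomposable Tasks from Trajectories: Polynomial PAC Bounds for Meta-RL with Bounded Sub-Tasks and One Extra Sub-Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

Many meta-reinforcement learning (meta-RL) problems consist of a large number of independent sub-tasks. Rimon et al. (2024) argued that the difficulty of such a problem is set by its hardest sub-task. Their bound is for a learner that is given the decomposition and the parameters of each training task. We prove a bound for a learner that sees only its own trajectories.

We consider tabular tasks in which each sub-task governs its own unknown set of state-action pairs and has at most $M$ variants. Each training task is played for $K+1$ sub-episodes. We show that $(n/\varepsilon)^{O(M^6)}$ tasks suffice to learn a world model that is $\varepsilon$-accurate under every $K$-sub-episode policy, where $n$ is polynomial in the size of the MDP, the horizon and $M$. The exponent does not depend on the number of sub-tasks, and no separation or identifiability is assumed. For deterministic tasks the extra sub-episode is unnecessary. We also show that the exponent must grow with $M$, and that overlapping sub-tasks can require exponentially many training tasks. All guarantees concern samples, not running time.

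## 1 Introduction

A meta-RL agent learns how to explore a new task by training on other tasks from the same distribution. General bounds on the number of training tasks grow exponentially with the degrees of freedom of that distribution (Rimon et al., 2022). High-dimensional distributions therefore need additional structure.

Rimon et al. (2024) proposed one such structure, *decomposable task distributions*, in which a task is made of independent sub-tasks. Their agent, MAMBA, fits a world model by one-step prediction on whole meta-episodes, and performs well on these distributions without being told the decomposition. Their theorem concerns a much better informed learner. It knows the decomposition and the map from parameters to MDPs, and it observes the parameters of every training task. It can therefore estimate each sub-task separately and never has to explore.

It has remained unclear whether decomposability helps when this information is removed. The problem is then a latent MDP. If there are $N_T$ sub-tasks with $M$ variants each, it has $M^{N_T}$ hidden contexts. The best general guarantee we know of for latent MDPs is exponential in the number of contexts (Kwon et al., 2024), hence doubly exponential in $N_T$. Exhaustive exploration is exponential in the horizon.

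Nor can one first recover the decomposition and then learn its parts. Suppose that two independent bits are observed, and that a later transition, reachable only when they agree, repeats their value. No experiment determines which sub-task owns that transition. In addition, reaching one sub-task may require knowledge of many others, gathered earlier in the same meta-episode.

Our contributions are the following.

1. For every fixed $M$, we prove a polynomial sample bound for tabular decomposable distributions with any number of sub-tasks and an arbitrary unknown decomposition. Training meta-episodes need one more sub-episode than test meta-episodes.
2. With equal training and test lengths, we obtain the same guarantee for deterministic tasks. For stochastic tasks we then lose, in addition, at most the return of one sub-episode.
3. We prove that the degree of the polynomial must grow with $M$. We also prove an exponential lower bound when a transition may depend on two independent binary factors.

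## 2 Background

We first describe the learning problem (Sec. 2.1), and then the task distributions and their world models (Sec. 2.2).

### 2.1 Problem Formulation

**Meta-RL:** Tasks share finite state and action spaces $\mathcal S,\mathcal A$, a finite set of rewards in $[0,1]$, and an initial state. A random initial state can be modeled by an additional first step. We call $x\in\mathcal X=\mathcal S\times\mathcal A$ a *site*. An *outcome* $y\in\mathcal Y$ is a reward together with a next state, and a *transition* is a pair $e=(x,y)$.

A meta-episode consists of $K$ sub-episodes of $T$ steps, all in one task drawn from a prior $f^*$. We write $H=KT$. A history-dependent policy $\pi$ has expected return $J^\pi$ and regret $\mathcal R(\pi)=\max_{\pi'}J^{\pi'}-J^\pi$.

**Training protocol:** The learner repeatedly chooses a policy and runs it for one meta-episode in a fresh task. It observes only the transitions and cannot return to an earlier task. We count the number $N$ of training tasks.

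### 2.2 Decomposable Task Distributions and World Models

**Definition 1.** A *sub-task* $h=(U,\mu,P_1,\dots,P_M)$ consists of a nonempty *region* $U\subseteq\mathcal X$, a distribution $\mu$ on $M$ *variants*, and outcome distributions $P_c(\cdot|x)$ for $c\in[M]$ and $x\in U$. A *decomposable task distribution* is a collection of sub-tasks whose regions partition $\mathcal X$. A task is generated by drawing one variant independently for each sub-task. We denote the class of these distributions by $\mathcal F_M$.

When the state includes the time step and the regions are time intervals, this is the definition of Rimon et al. (2024) with finite parameter sets. Definition 1 also allows sub-tasks to be revisited in any order. For example, their Rooms-$N$ environment is a deterministic member of $\mathcal F_4$ for any number of rooms, once the state records how many goals were collected in the current sub-episode.

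**World models:** For any list $w$ of transitions, define

$$Y^h_c(w)=\prod_{(x,y)\in w,\ x\in U}P_c(y|x),\qquad \ell_h(w)=\sum_c\mu(c)Y^h_c(w),\qquad \ell_f(w)=\prod_{h\in f}\ell_h(w).$$

If the site of $e$ belongs to the sub-task $h$ of $f$, the one-step prediction is

$$p_f(e|w)=p_h(e|w)=\ell_h(we)/\ell_h(w).$$

We take it to be uniform over outcomes when $\ell_h(w)=0$, and we write $p_*$ for $p_{f^*}$. Under any policy, the probability of a history $w$ is $\ell_f(w)$ times a factor that does not depend on $f$.

Two models are *$\delta$-close under a policy* if the resulting trajectory distributions are within total variation distance $\delta$.

## 3 Method

We present the learner in Sec. 3.1, state its guarantee in Sec. 3.2, and outline the proof in Sec. 3.3.

### 3.1 Replay and Elimination

**Replaying sub-episodes:** Let $g_k$ denote the first $k-1$ sub-episodes of a history. For $1\le i,j\le k\le K$, the *replay* $\pi^{k,i,j}$ of a policy $\pi$ has three stages:

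1. Run $\pi$ for $k-1$ sub-episodes, obtaining $g_k$.
2. Run one sub-episode of $\pi$, presenting $g_i$ to it as the preceding history.
3. Run another sub-episode of $\pi$, presenting $g_j$ to it as the preceding history.

A replay uses at most $K+1$ sub-episodes. Its last two sub-episodes are independent given the task and $g_k$.

**Eliminating models:** The learner keeps a set $\mathcal C$ of models, initially $\mathcal F_M$. While some two models in $\mathcal C$ fail to be $\varepsilon$-close under some policy $\pi$, it does the following for each replay of $\pi$:

1. Collect $N_0$ meta-episodes with that replay.
2. Minimize their total one-step loss $-\sum_t\log p_f(e_t|e_1\dots e_{t-1})$ over a finite grid in $\mathcal F_M$.
3. Remove from $\mathcal C$ every model that is not $\delta/2$-close to the minimizer under that replay.

It then returns any $\widehat f\in\mathcal C$. The parameters $\delta$ and $N_0$ and the grid are specified in Appendices A.5 and A.6. As in MAMBA, the loss predicts one step ahead from the full history.

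### 3.2 PAC Bounds

Throughout, $n=|\mathcal X|\,|\mathcal Y|\,M\,(H+T)$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $f^*\in\mathcal F_M$, $K\ge1$ and $\varepsilon,\rho\in(0,1)$. With probability at least $1-\rho$, the learner stops after*

$$N\le (n/\varepsilon)^{CM^6}\log(2/\rho)$$

*training tasks, each played for at most $K+1$ sub-episodes, and $\widehat f$ is $\varepsilon$-close to $f^*$ under every history-dependent policy for $K$ sub-episodes. In particular, a Bayes-optimal policy for $\widehat f$ has regret at most $2H\varepsilon$.*

*If all outcome distributions $P_c(\cdot|x)$ are known to be point masses, the same guarantee holds with $K$ sub-episodes per training task.*

The number of sub-tasks affects the bound only through the size of the MDP. Since a single sub-episode contributes at most $T$ to the return, applying the theorem with $K-1$ gives the following.

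**Corollary 1.** *Let $f^*\in\mathcal F_M$, and let training and test meta-episodes both have $K\ge2$ sub-episodes. With the same number of tasks and the same confidence, one obtains a policy with $\mathcal R(\pi)/H\le 1/K+2\varepsilon$.*

### 3.3 Why the Exponent Does Not Depend on the Number of Sub-Tasks

In each round, some surviving model contains a sub-task whose predictions are wrong under the chosen policy. Successive wrong sub-tasks may have unrelated regions, and there are exponentially many regions. The proof, given in Appendix A, bounds the number of rounds in four steps.

**Echoes:** A sub-task that predicts replays correctly also predicts correctly when parts of a trajectory are repeated verbatim. This holds even if such a repetition is exponentially unlikely to occur.

**Twins:** Along one trajectory, the likelihoods of the variants form vectors in $\mathbb R^M$. The trajectory and the true prior determine a set of marked sites. Every sub-task that is correct on echoes contains at most $\binom M2$ marked sites, and these determine the inner products of its vectors. We call sub-tasks with the same marked sites *twins*.

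**Certificates:** For a wrong sub-task, there are $O(M^2)$ parameters on which no correct twin can approximately agree with it.

**Counting:** A polynomial argument shows that in any long sequence of rounds, most wrong sub-tasks have a twin from a later round. There are only polynomially many certificates, so eventually two twins share one, which is a contradiction.

## 4 Lower Bounds and Limitations

The next result shows that two of our restrictions cannot simply be dropped. It is proved in Appendix B.

**Theorem 2.** *Let $D,K,K'\ge1$ and $A\ge2$ be integers. There is a family of priors over deterministic tasks, with $2D+2$ states, $A$ actions and $T=D+1$, such that:*

1. *Every prior belongs to $\mathcal F_M$ with $M=2^D$.*
2. *Every prior can be generated from independent fair bits so that each site depends on at most two bits.*
3. *Any learner that plays $K'$ sub-episodes in each of $N$ training tasks, and attains regret below $1/4$ with probability at least $3/4$ on every prior in the family, needs $N\ge\frac14(A/K')^D$.*

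**Size of a sub-task:** Fix $D$ and $K'$ and let $A$ grow. By items 1 and 3, the exponent of $n$ in Theorem 1 must be at least $\log_2M$, for any fixed number of extra sub-episodes.

**Overlap between sub-tasks:** If each site depends on one independent bit, Theorem 1 applies with $M=2$. If each site may depend on two bits, items 2 and 3 with $A=2K'$ give $N\ge2^{T-3}$.

**Limitations:** The exponent $O(M^6)$ is far from the lower bound, and the learner is not computationally efficient. We do not treat continuous sub-task parameters, which Rimon et al. (2024) handle in their informed setting. We also do not know whether stochastic tasks require the extra sub-episode.

## 5 Related Work

**PAC bounds for meta-RL:** Tamar et al. (2022) and Rimon et al. (2022; 2024) bound the number of training tasks when the sampled MDPs or their parameters are available. Our learner must gather all its information by acting.

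**Latent MDPs:** Kwon et al. (2021) prove a lower bound exponential in the number of contexts. Kwon et al. (2024) give an upper bound that is polynomial for a fixed number of contexts and needs no resets. Theorem 1 uses an extra sub-episode and permits exponentially many contexts. Chen et al. (2024) obtain polynomial bounds under separation conditions, which we do not assume.

**Model-based exploration:** Our elimination loop follows reward-free optimistic maximum likelihood (Liu et al., 2023) and its use by Kwon et al. (2024). The bounds of Liu et al. for predictive state representations depend on rank and conditioning. Here the rank can be exponential in $N_T$, because the first sub-episode can reveal something about every sub-task. Rosenberg and Mansour (2021) learn unknown factored structure with fully observed states.

**Techniques:** Several observations from one mixture component are used by Vandermeulen and Scott (2019) for identifiability, and by Kausik et al. (2023) for clustering trajectories. We use barycentric spanners (Awerbuch and Kleinberg, 2008) and the polynomial method for restricted intersections (Alon et al., 1991). Our bound on the number of rounds is of the eluder type (Russo and Van Roy, 2013).

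## 6 Conclusion

For tabular sub-tasks with a bounded number of variants, decomposability gives polynomial sample complexity from trajectories alone, provided training includes one extra sub-episode or the tasks are deterministic. The learner does not need to know the decomposition, or even to be able to identify it. Removing the extra sub-episode for stochastic tasks and allowing continuous sub-tasks remain open.

## Appendix A: Proof of Theorem 1

### A.1 Notation

Fix a meta-episode $\tau=(e_1,\dots,e_H)$ of positive probability under $f^*$. Write $e_t=(x_t,y_t)$ and $p_t=p_*(e_t|e_1\dots e_{t-1})$.

Step $t$ lies in sub-episode $k(t)=\lceil t/T\rceil$. Let $\alpha_t$ be the prefix of that sub-episode ending with $e_t$, and let $\alpha_t^-$ be the same prefix without $e_t$. Put

$$\mathcal P_k=\{\emptyset\}\cup\{\alpha_t:t\le kT\}.$$

Prefixes are indexed by their positions in $\tau$.

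For any sub-task $h=(U,\mu,P)$, define vectors in $\mathbb R^M$, with coordinatewise products:

$$a_t(c)=\begin{cases}P_c(y_t|x_t)/p_t&x_t\in U,\\ 1&x_t\notin U,\end{cases}\qquad b_t=\mu\, a_1\cdots a_t,\qquad Z(\alpha)=\prod_{t\in\alpha}a_t.$$

For $\alpha,\beta\in\mathcal P_k$, set

$$\langle u,v\rangle_k=\sum_c b_{(k-1)T}(c)u(c)v(c),\qquad G_k(\alpha,\beta)=\langle Z(\alpha),Z(\beta)\rangle_k.$$

Superscripts or primes indicate the sub-task when needed. We write $|b|$ for the sum of the entries of $b$. Then

$$|b_t|=\prod_{s\le t,\ x_s\in U}\frac{p_h(e_s|e_1\dots e_{s-1})}{p_s}.\tag{1}$$

In particular, $|b_t|=1$ for each sub-task of $f^*$.

The number $G_k(\alpha,\beta)$ equals $\ell_h(g_k\alpha\beta)$ divided by one factor $p_t$ for each step of that list with site in $U$. Hence, when the denominator is positive,

$$\frac{G_k(\alpha,\alpha_t)}{G_k(\alpha,\alpha_t^-)}=\begin{cases}p_h(e_t|g_k\alpha\alpha_t^-)/p_t&x_t\in U,\\1&x_t\notin U.\end{cases}\tag{2}$$

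Call $h$ *$R$-bounded on $\tau$* if every entry of every product $a_sa_{s+1}\cdots a_t$ is at most $R$. Let $\tau$ be drawn under $f^*$ and any policy. For fixed $h$, each $a_t(c)$ has conditional mean at most one given the past. Markov's inequality and union bounds give

$$\Pr(h\text{ is not }R\text{-bounded})\le MH^2/R,\qquad \Pr(\min_tp_t<1/R)\le H|\mathcal Y|/R.\tag{3}$$

Suppose that $h$ is $R$-bounded, $R\ge2M$ and $|b_H|\ge1/2$. Then

$$|b_t|\le R,\qquad R^{-8}\le G_k(\alpha,\beta)\le R^3.\tag{4}$$

The upper bounds follow from $R$-boundedness alone. For the lower bound, choose $c$ with $b_H(c)\ge1/(2M)\ge1/R$. Removing at most two interval products from $b_H(c)$ gives $b_t(c)\ge R^{-2}$ and $Z(\alpha)(c)\ge R^{-3}$.

From now on, $R\ge8n$ is an integer, and

$$\xi=R^{-90M^2},\qquad\delta=R^{-128M^2}.$$

**Definition 2.** A sub-task $h$ is *faithful on $\tau$* if it is $R$-bounded and

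$$e^{-\xi}\le\frac{p_h(e_t|g_k\alpha\alpha_t^-)}{p_*(e_t|g_k\alpha\alpha_t^-)}\le e^{\xi}$$

for all $k\le K$, all $\alpha\in\mathcal P_k$, and all $t\le kT$ with $x_t\in U$.

The lists in this definition are the echoes of Sec. 3.3. They may contain the same step of $\tau$ several times. Taking $\alpha=\emptyset$ and $k=k(t)$ gives the actual history before step $t$. By (1), a faithful sub-task therefore satisfies $\big|\log|b_t|\big|\le H\xi$, and so it satisfies (4).

### A.2 Echoes

**Lemma 1.** *Let $h$ be a sub-task of $f\in\mathcal F_M$. Suppose that $f$ is $\delta$-close to $f^*$ under every replay of $\pi$. If $\tau$ is drawn under $f^*$ and $\pi$, then $h$ is faithful on $\tau$ with probability at least $1-7n^3/R$. If $f$ and $f^*$ are both deterministic, closeness under $\pi$ itself suffices.*

*Proof.* **One-step errors.** Consider a random list $w$ followed by a transition $(x,y)$, obtained in one of two ways:

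- $w(x,y)$ is a prefix, of fixed length, of a run of $\pi$.
- $w(x,y)$ consists of $g_k$ followed by prefixes, of fixed lengths, of the last two sub-episodes of a replay.

Both are functions of a replay trajectory, since $\pi^{K,K,K}$ begins with a full run of $\pi$. In both, the probability under a model $f$ is $\ell_f(w(x,y))$ times a factor depending only on $(w,x)$. In the second case this holds because the last sub-episode ignores the preceding one, whose unused suffix can be summed out.

Writing $\mathbb P_f$ and $\mathbb P_*$ for the two laws, the triangle inequality gives

$$\mathbb P_*(w,x)\,|p_f-p_*|\le|\mathbb P_f(w,x,y)-\mathbb P_*(w,x,y)|+p_f\,|\mathbb P_f(w,x)-\mathbb P_*(w,x)|,$$

where both predictions are evaluated at $((x,y)|w)$. Summing over $w,x,y$,

$$\mathbb E_*\sum_y\big|p_f((x,y)|w)-p_*((x,y)|w)\big|\le4\delta.\tag{5}$$

Write the factors in (1) as $1+d_s$. By (5), $\mathbb E_*\sum_s|d_s|\le4H\delta$. Thus $|b_H|\ge1/2$ except with probability $8H\delta\le1/R$.

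Combining this with (3), the following event $\mathcal E$ fails with probability at most $4n^3/R$: all $p_t\ge1/R$, and $h$ and every sub-task of $f^*$ are $R$-bounded and satisfy (4).

**Exchangeability.** Suppose that $V_0,\dots,V_R\in\mathbb R^d$ are exchangeable. Among them, choose a basis of their span with maximal volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis. So at most $d$ of the vectors fail to be such a combination of the others. By symmetry, except with probability $d/R$,

$$V_0=\sum_{l=1}^R\lambda_lV_l\quad\text{with all }|\lambda_l|\le1.\tag{6}$$

**From replays to echoes.** Fix $k$, a position $\alpha\in\mathcal P_k$, a step $t\le kT$, and a sub-task $h^*=(U^*,\mu^*,P^*)$ of $f^*$. Let $i$ be the sub-episode of $\alpha$, with $i=1$ if $\alpha$ is empty, and let $j=k(t)$.

For a list $w$, let $\widehat Y(w)\in[0,1]^{M\times M}$ be the array $Y^h_c(w)Y^{h^*}_{c'}(w)$ divided by its largest entry. Let $\Omega$ be the array $\mu(c)\mu^*(c')Y^h_c(g_k)Y^{h^*}_{c'}(g_k)$ divided by its sum. Zero arrays are left unchanged. Define the bilinear form

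$$B(u,v)=\sum_{c,c'}\Omega_{cc'}u_{cc'}v_{cc'}.$$

For a sub-episode $\sigma$, let $w_1$ be its prefix of length $|\alpha|$, and put $u(\sigma)=\widehat Y(w_1)$. For a sub-episode $\sigma'$, let $w_2e$ be its prefix of length $|\alpha_t|$, with $e=(x,y)$. Put

$$v(\sigma')_{cc'}=\widehat Y(w_2)_{cc'}\big(P_c(y|x)-P^*_{c'}(y|x)\big)$$

if $x\in U\cap U^*$, and $v(\sigma')=0$ otherwise. When $x\in U\cap U^*$, summing separately over $c$ and $c'$ gives

$$B(u(\sigma),v(\sigma'))=\Gamma\cdot\big(p_h(e|g_kw_1w_2)-p_*(e|g_kw_1w_2)\big),\tag{7}$$

where $\Gamma=B(\widehat Y(w_1),\widehat Y(w_2))\in[0,1]$.

Let $\sigma_0$ and $\sigma'_0$ be sub-episodes $i$ and $j$ of $\tau$. For the analysis only, draw further sub-episodes in the same task, independently given the task and $\tau$. Draw $\sigma_1,\dots,\sigma_R$ from $\pi$ after $g_i$, and $\sigma'_1,\dots,\sigma'_R$ from $\pi$ after $g_j$. Each of the two sequences, including its term of index $0$, is exchangeable.

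For $l,l'\ge1$, the triple $(g_k,\sigma_l,\sigma'_{l'})$ has the law of the replay $\pi^{k,i,j}$. By (5), (7) and Markov's inequality, except with probability $1/R$,

$$\sum_{l,l'\ge1}|B(u(\sigma_l),v(\sigma'_{l'}))|\le4\delta R^3.$$

Apply (6) to both sequences with $d=M^2$. By bilinearity, except with total probability $3M^2/R$,

$$|B(u(\sigma_0),v(\sigma'_0))|\le4\delta R^3.$$

There are at most $K(H+1)H|\mathcal X|$ choices of $(k,\alpha,t,h^*)$. So this holds for all of them except with probability $3n^3/R$.

Suppose also that $\mathcal E$ holds. Let $x_t\in U$, and take the sub-task $h^*$ containing $x_t$. For the pair $(\sigma_0,\sigma'_0)$, the number $\Gamma$ is the product, over $h$ and $h^*$, of

$$\frac{G_k(\alpha,\alpha_t^-)}{|b_{(k-1)T}|\,\|Z(\alpha)\|_\infty\|Z(\alpha_t^-)\|_\infty}\ge R^{-11}.$$

The two predictions in (7) therefore differ by at most $4\delta R^{25}$. By (2) and (4) for $h^*$, we have $p_*(e_t|g_k\alpha\alpha_t^-)\ge R^{-12}$. Their logarithms thus differ by at most $8\delta R^{37}\le\xi$, as required.

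**Deterministic tasks.** Now $Y_c(w)\in\{0,1\}$, so likelihoods depend only on the set of transitions in $w$. The steps of $g_k\alpha\alpha_t^-$ form an initial segment $1,\dots,s$ of $\tau$ with $s\ge t-1$. If $s\ge t$ and $|b_H|>0$, both predictions equal one. If $s=t-1$, their ratio is $1+d_t$.

It therefore suffices that $h$ is $R$-bounded and $\sum_t|d_t|\le\xi/2$. This fails with probability at most $MH^2/R+8H\delta/\xi\le7n^3/R$, and only closeness under $\pi$ was used. ∎

### A.3 Twins

Let $q=\binom M2$, so that $q+1\le M^2$.

**Lemma 2.** *There is a set $Q\subseteq\mathcal X$, depending only on $\tau$, $f^*$ and $R$, with the following properties.*

*(a) Every faithful sub-task satisfies $|U\cap Q|\le q$.*

*(b) If $h,h'$ are faithful and $U\cap Q=U'\cap Q$, then $|G_k(\alpha,\beta)-G'_k(\alpha,\beta)|\le R^{-2}$ for all $k$ and all $\alpha,\beta\in\mathcal P_k$.*

*Proof.* **Construction of $Q$.** For a faithful $h$ and $s,t\le kT$, define

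$$\kappa^h_k(s,t)=\log\frac{\ell_h(g_k\alpha_s\alpha_t)\,\ell_h(g_k\alpha_s^-\alpha_t^-)}{\ell_h(g_k\alpha_s\alpha_t^-)\,\ell_h(g_k\alpha_s^-\alpha_t)}.$$

Define $\kappa^*_k$ in the same way from $\ell_{f^*}$. Both are symmetric in $s$ and $t$. If $x_t\in U$, each is a difference of two log-predictions of $e_t$. Faithfulness and symmetry give

$$\begin{aligned}|\kappa^h_k(s,t)-\kappa^*_k(s,t)|&\le2\xi&&\text{if }x_s\in U\text{ or }x_t\in U,\\ \kappa^h_k(s,t)&=0&&\text{if }x_s\notin U\text{ or }x_t\notin U.\end{aligned}\tag{8}$$

Form a graph on $\mathcal X$ by joining $x_s$ and $x_t$ whenever $|\kappa^*_k(s,t)|>2\xi$ for some $k$. By (8), the region of every faithful sub-task is a union of connected components.

Call step $t$ *active* if $\kappa^*_{k(t)}(t,t)\ge R^{-64}$. Let $Q$ contain one site from each component that includes the site of an active step.

For a faithful $h$, let $\omega_t=Z(\alpha_t)\wedge Z(\alpha_t^-)\in\mathbb R^q$ be the vector of $2\times2$ minors. On $\mathbb R^q$ use the positive semidefinite form

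$$[\omega,\omega']_k=\sum_{c<c'}b_{(k-1)T}(c)\,b_{(k-1)T}(c')\,\omega_{cc'}\omega'_{cc'}.$$

Entries of $\omega_t$ have absolute value at most $R^2$. Hence $|[\omega_s,\omega_t]_k|\le R^6$ for all $s,t,k$. For $s,t\le kT$, the Cauchy–Binet formula gives

$$[\omega_s,\omega_t]_k=G_k(\alpha_s,\alpha_t^-)\,G_k(\alpha_s^-,\alpha_t)\,\big(e^{\kappa^h_k(s,t)}-1\big),\tag{9}$$

since the factors relating $G_k$ to $\ell_h$ cancel in $\kappa^h_k$. By (4), the product of the two $G_k$ terms lies in $[R^{-16},R^6]$.

**Part (a).** Otherwise there are active steps $t_1<\dots<t_{q+1}$ whose sites lie in distinct components of $U$. Consider the matrix

$$W_{ji}=[\omega_{t_j},\omega_{t_i}]_{k(t_j)}.$$

Its $i$-th column is a fixed linear function of $\omega_{t_i}\in\mathbb R^q$, so it is singular.

By (8) and (9), its diagonal entries are at least $R^{-16}(R^{-64}-2\xi)\ge R^{-81}$. For $i<j$ the two sites are not adjacent, so $|\kappa^h_{k(t_j)}(t_j,t_i)|\le4\xi$ and $|W_{ji}|\le R^7\xi$. Every non-identity permutation uses an entry with $i<j$. The total contribution of these permutations to the determinant has absolute value at most

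$$(q+1)!\,R^{6q+7}\xi<R^{9(q+1)}\xi\le R^{-81(q+1)}.$$

The diagonal contributes at least $R^{-81(q+1)}$. So the determinant is nonzero, a contradiction.

**Part (b).** We first show that, for $s,t\le kT$,

$$|\kappa^h_k(s,t)-\kappa^{h'}_k(s,t)|\le R^{-8}.\tag{10}$$

If both sites lie in $U\cap U'$, this follows from (8). Otherwise, by symmetry, assume $x_t\notin U'$, so that $\kappa^{h'}_k(s,t)=0$. If also $x_t\notin U$, there is nothing to prove.

Suppose then that $x_t\in U\setminus U'$. Its whole component lies in $U\setminus U'$ and so contains no site of $Q$. Hence $t$ is not active, and (8) and (9) give $[\omega_t,\omega_t]_{k(t)}\le4R^{-58}$.

Since $b_{(k-1)T}\le R\,b_{(k(t)-1)T}$ entrywise, we get $[\omega_t,\omega_t]_k\le4R^{-56}$. By Cauchy–Schwarz, $|[\omega_s,\omega_t]_k|\le2R^{-25}$. Then (9) gives $|e^{\kappa^h_k(s,t)}-1|\le2R^{-9}$, which proves (10).

Now let $F_k=\log G_k-\log G'_k$. Summing (10) over the steps of $\alpha$ and $\beta$ telescopes to

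$$|F_k(\alpha,\beta)-F_k(\alpha,\emptyset)-F_k(\emptyset,\beta)+F_k(\emptyset,\emptyset)|\le T^2R^{-8}.\tag{11}$$

If $\beta$ is empty or lies in sub-episode $k$, then $G_k(\emptyset,\beta)$ is one of the masses $|b_t|$. In that case $|F_k(\emptyset,\beta)|\le2H\xi$.

If $\beta$ lies in an earlier sub-episode, then $G_k(\emptyset,\beta)=G_{k-1}(\alpha_{(k-1)T},\beta)$. Applying (11) at $k-1$ gives

$$|F_k(\emptyset,\beta)|\le|F_{k-1}(\emptyset,\beta)|+4H\xi+T^2R^{-8}.$$

By induction, $|F_k(\emptyset,\beta)|\le2H^3R^{-8}$ for all $\beta\in\mathcal P_k$. Using (11) once more, $|F_k(\alpha,\beta)|\le7H^3R^{-8}\le R^{-5}$. Both Gram entries are at most $R^3$, so they differ by at most $R^{-2}$. ∎

### A.4 Certificates

Let $r\ge8n$ be an integer and put $\gamma=r^{-15}$. Let $E$ be a set of pairs $((x,y),c)$. The *description of $h$ on $E$* records:

- the numbers $\lfloor\mu(c)/\gamma\rfloor$ for all $c\in[M]$;
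- for each pair in $E$, either the fact that $x\notin U$ or the number $\lfloor P_c(y|x)/\gamma\rfloor$.

**Lemma 3.** *Suppose that all $p_t\ge1/r$, and that $h$ and $h^0$ are $r$-bounded on $\tau$. There is a set $E$ of at most $3M^2$ pairs with the following property. Let $h'$ have the same description on $E$ as $h$. Suppose that $|b'_t|\le2$ for all $t$, and that $|G'_k-G^0_k|\le\gamma^2$ entrywise for all $k$. Then $\|b_H-b'_H\|_1\le r^{-3}$.*

*Proof.* **Choosing $E$.** Fix a variant $c$, and define

$$\phi^0_t=a_t(c)\,Z^0(\alpha_t^-)-Z^0(\alpha_t)\in\mathbb R^M.$$

Here the scalar $a_t(c)$ comes from $h$ and the vectors come from $h^0$. We have $\|\phi^0_t\|_2\le\sqrt M\,r^2\le r^3$.

Start with the collection of standard basis vectors multiplied by $\gamma$. For $t=1,\dots,H$, expand $\phi^0_t$ in a basis of maximal volume taken from the current collection. If some coefficient exceeds $r^6$ in absolute value, *select* $t$ and add $\phi^0_t$ to the collection.

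By Cramer's rule, each selection multiplies the maximal volume by more than $r^6$. This volume starts at $r^{-15M}$ and never exceeds $r^{3M}$. So at most $3M$ steps are selected. Let $E$ contain $(e_s,c)$ for every variant $c$ and every step $s$ selected for $c$.

By construction, for each $c$ and $t$ there are at most $M$ selected steps $s\le t$, and coefficients $|\lambda_s|\le r^6$, such that

$$\Delta^0=\phi^0_t-\sum_s\lambda_s\phi^0_s\qquad\text{satisfies}\qquad\|\Delta^0\|_\infty\le r^{-9}.$$

If $t$ was itself selected, we take $\lambda_t=1$ and $\Delta^0=0$.

**Transferring the relation to $h'$.** Let $k=k(t)$. Define $\phi'_s$ and $\Delta'$ by replacing $Z^0$ with $Z'$ and keeping all scalars.

Then $\Delta^0$ and $\Delta'$ are the same linear combination of the respective vectors $Z(\alpha)$, $\alpha\in\mathcal P_k$. The absolute values of its coefficients sum to at most $(1+Mr^6)(r+1)\le r^8$. Comparing the Gram matrices,

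$$\langle\Delta',\Delta'\rangle'_k\le\langle\Delta^0,\Delta^0\rangle^0_k+r^{16}\gamma^2\le r^{-17}+r^{-14}\le2r^{-14}.$$

Put $m=b'_{(k-1)T}(c)\le2$. It follows that $m\,|\Delta'(c)|\le2r^{-7}$.

For every step $s$,

$$\phi'_s(c)=\big(a_s(c)-a'_s(c)\big)Z'(\alpha_s^-)(c).$$

For a selected $s\le t$, equality of the descriptions gives $|a_s(c)-a'_s(c)|\le\gamma/p_s\le r^{-14}$. Also,

$$m\,Z'(\alpha_s^-)(c)\le G'_k(\emptyset,\alpha_s^-)\le G^0_k(\emptyset,\alpha_s^-)+\gamma^2\le2r^2.$$

Combining these bounds,

$$b'_{t-1}(c)\,|a_t(c)-a'_t(c)|=m\,|\phi'_t(c)|\le2r^{-7}+2Mr^{-6}\le r^{-5}.$$

**Summing the errors.** We have the telescoping identity

$$b_H(c)-b'_H(c)=(\mu(c)-\mu'(c))\prod_{s}a_s(c)+\sum_tb'_{t-1}(c)\big(a_t(c)-a'_t(c)\big)\prod_{s>t}a_s(c).$$

Since $h$ is $r$-bounded, its absolute value is at most $(H+1)r^{-4}$. Summing over $c$ and using $M(H+1)\le r$ proves the lemma. ∎

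### A.5 Counting Rounds

Set $\eta=\varepsilon/(4|\mathcal X|)$ and

$$d=n^{M^2},\qquad L_0=\lceil8n/\eta\rceil^{M^2},\qquad r=L_0^4,\qquad L=r^{65M^2},\qquad R=L^3.$$

This fixes $\xi$ and $\delta$. Note that $d\le\eta L_0/8$, that $L_0$ divides $L$, and that $1/\delta=(n/\varepsilon)^{O(M^6)}$.

**Lemma 4.** *There is no sequence of policies $\pi_1,\dots,\pi_L$ and sub-tasks $h_1,\dots,h_L$ such that, for every $i$ and for $\tau_i$ drawn under $f^*$ and $\pi_i$:*

1. *$|b_H^{h_i}|\le1-\eta$ on $\tau_i$ with probability at least $\eta$;*
2. *for each $l>i$, the sub-task $h_l$ is faithful on $\tau_i$ with probability at least $1-7n^3/R$.*

*Proof.* **Fixing the trajectories.** Suppose such a sequence exists, and draw the $\tau_i$ independently. Except with probability $7n^3L^2/R\le\eta/4$,

$$h_l\text{ is faithful on }\tau_i\text{ for all }l>i.\tag{12}$$

Split $[L]$ into consecutive windows of length $L_0$. Call $i$ *useful* if the following three conditions hold on $\tau_i$:

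- $|b^{h_i}_H|\le1-\eta$;
- all $p_t\ge1/r$;
- every $h_l$ in the window of $i$, including $h_i$, is $r$-bounded.

By (3), this has probability at least $\eta-(L_0+1)n^2/r\ge3\eta/4$. Taking expectations, we can fix trajectories for which (12) holds and at least $\eta L/2$ indices are useful.

Let $Q_i$ be the set given by Lemma 2 for $\tau_i$, and let $U_i$ be the region of $h_i$. Say that $l$ is a *twin of $i$* if $l>i$ and $U_l\cap Q_i=U_i\cap Q_i$.

**In any set $\mathcal I\subseteq[L]$, at most $d$ indices have no twin in $\mathcal I$.** For an index $i$, put $I=U_i\cap Q_i$ and define a polynomial $\psi_i$ on $\{0,1\}^{\mathcal X}$. If $|I|>q$, let $\psi_i$ be the product of any $q+1$ variables $z_x$ with $x\in I$. Otherwise let

$$\psi_i(z)=\prod_{x\in I}z_x\ \prod_{j=1}^{q-|I|}\Big(j-\sum_{x\in Q_i\setminus I}z_x\Big).$$

In both cases $\psi_i$ is nonzero at the indicator vector of $U_i$. For $l>i$, Lemma 2(a) and (12) give $|U_l\cap Q_i|\le q$. So $\psi_i$ vanishes at the indicator of $U_l$ unless $l$ is a twin of $i$.

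The indices without a twin in $\mathcal I$ thus give a triangular evaluation matrix with nonzero diagonal. Their polynomials are linearly independent and have degree at most $M^2$. There are therefore at most $(|\mathcal X|+1)^{M^2}\le d$ of them.

**Assigning labels.** Apply this fact to each window. At most $dL/L_0\le\eta L/8$ indices have no twin in their own window. So at least $\eta L/4$ useful indices have one.

For each such $i$, apply Lemma 3 on $\tau_i$, with $h=h_i$ and with $h^0$ the sub-task of a twin in the same window. Label $i$ by the resulting set $E$ together with the description of $h_i$ on $E$.

A label consists of $3M^2+M$ entries, some possibly blank, each with at most $r^{16}$ possible values. So there are at most $r^{64M^2}$ labels. Since $\eta L/4>d\,r^{64M^2}$, more than $d$ indices share one label. Among them, some $i$ has a twin $l$.

**The contradiction.** Work on $\tau_i$. The sub-task $h^0$ used to label $i$ and the sub-task $h'=h_l$ are both faithful, and their regions meet $Q_i$ in the same set. By Lemma 2(b), their Gram matrices differ by at most $R^{-2}\le\gamma^2$ entrywise.

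Moreover, $h'$ has the same description on $E$ as $h_i$, and faithfulness gives $|b'_t|\le2$. Lemma 3 now yields

$$|b^{h_i}_H|\ge|b'_H|-r^{-3}\ge1-H\xi-r^{-3}>1-\eta.$$

This contradicts the usefulness of $i$. ∎

### A.6 Completing the Proof

**Estimation.** We use the standard finite-class argument for maximum likelihood. Let $N_0=\lceil\delta^{-3}\log(2/\rho)\rceil$ and $\Lambda=4n^2N_0$. The grid $\mathcal G$ consists of the models in $\mathcal F_M$ whose probabilities are multiples of $1/\Lambda$. There are at most $n^n$ partitions, and each model has at most $2n$ probabilities. Hence $\log|\mathcal G|\le3n\log(\Lambda+1)$.

Replace each probability $p$ of $f^*$ by $\lceil(\Lambda-n)p\rceil/\Lambda$, and add any missing mass to one entry of each distribution. This gives a model in $\mathcal G$. Each term in the likelihood of a meta-episode has at most $2n$ factors. On $N_0$ meta-episodes, the likelihood ratio of this model to $f^*$ is therefore at least

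$$(1-n/\Lambda)^{2nN_0}\ge1/2.$$

Minimizing the one-step loss maximizes the likelihood, so the minimizer also has ratio at least $1/2$.

A model that is not $\delta/2$-close to $f^*$ under the sampling policy has Hellinger affinity at most $1-\delta^2/8$ with it. Apply Markov's inequality to the square root of its likelihood ratio. The ratio reaches $1/2$ with probability at most $\sqrt2\,e^{-N_0\delta^2/8}$. A given fit therefore fails to be $\delta/2$-close to $f^*$ with probability at most

$$\sqrt2\,|\mathcal G|\,e^{-N_0\delta^2/8}\le\rho/(LK^3),$$

where the inequality uses $1/\delta\ge L^{384}$ and $L\ge8n$.

With probability at least $1-\rho$, all fits in the first $L$ rounds are $\delta/2$-close to $f^*$. On this event $f^*$ is never removed. Every surviving model is also $\delta$-close to $f^*$ under all replays used so far.

**Number of rounds.** Suppose round $i$ starts, with policy $\pi_i$. One of the two disagreeing models, say $f_i$, is at distance more than $\varepsilon/2$ from $f^*$ under $\pi_i$. Its likelihood ratio on a trajectory $\tau$ is

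$$\ell_{f_i}(\tau)/\ell_{f^*}(\tau)=\prod_{h\in f_i}|b^h_H|.$$

The total variation distance equals $\mathbb E_*\big(1-\prod_h|b^h_H|\big)_+$. So the product is at most $1-\varepsilon/4$ with probability at least $\varepsilon/4$.

There are at most $|\mathcal X|$ factors, and whenever this happens one of them is at most $1-\eta$. Hence some fixed sub-task $h_i$ of $f_i$ satisfies condition 1 of Lemma 4.

For $l>i$, the model $f_l$ survived round $i$, so Lemma 1 gives condition 2. The trajectories in Lemma 4 are fresh draws made after the sequence is fixed, so the adaptive choice of the sequence does not matter. Thus round $L$ never starts.

**Conclusion.** The learner uses at most

$$LK^3N_0\le(n/\varepsilon)^{CM^6}\log(2/\rho)$$

tasks. When it stops, $f^*$ and $\widehat f$ are both in $\mathcal C$, so they are $\varepsilon$-close under every policy. Their expected returns differ by at most $H\varepsilon$ under every policy, which gives the regret bound.

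For deterministic tasks, initialize $\mathcal C$ to the deterministic members of $\mathcal F_M$, and run $\pi$ in place of its replays. The last part of Lemma 1 then applies, and the rest of the proof is unchanged. ∎

## Appendix B: Proof of Theorem 2

**Construction.** A task consists of bits $z_{t,a}$, for $t\in[D]$ and $a\in[A]$, and an answer bit $z$. At step $t\le D$, action $a$ leads to the state $(t+1,z_{t,a})$ with reward zero. At step $D+1$, action $a$ leads to a terminal state, with reward one if $a\equiv z\pmod2$ and zero otherwise.

For $w\in[A]^D$, the prior $f_w$ draws all $z_{t,a}$ independently and uniformly, and sets

$$z=z_{1,w_1}\oplus\dots\oplus z_{D,w_D}.$$

The reference prior $f_0$ draws $z$ independently as well.

**Items 1 and 2.** The sites that reveal the bits $z_{t,w_t}$, together with the sites of the last step, form a sub-task with $2^D$ variants. Every other bit defines a binary sub-task, and the terminal sites form a sub-task with identical variants. This proves item 1.

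For item 2, put $\theta_t=z_{1,w_1}\oplus\dots\oplus z_{t,w_t}$ and $\theta_0=0$. The bits $\theta_1,\dots,\theta_D$ and the bits $z_{t,a}$ with $a\ne w_t$ are independent and fair. Moreover, $z_{t,w_t}=\theta_{t-1}\oplus\theta_t$ and $z=\theta_D$.

**Item 3.** The optimal return under $f_w$ is $K$. Let $\nu_\pi(w)$ be the probability that the first $D$ actions of $\pi$ are $w$. The first $D$ observed bits are independent and uniform under all our priors, so $\nu_\pi$ does not depend on the prior.

If these actions differ from $w$, the first answer is correct with probability $1/2$ under $f_w$. Hence $\mathcal R(\pi)\ge(1-\nu_\pi(w))/2$. Regret below $1/4$ requires $\nu_\pi(w)>1/2$, which holds for at most one $w$.

Say that a training meta-episode *covers* $w$ if, for every $t\le D$, it tries action $w_t$ at step $t$ of some sub-episode. One meta-episode covers at most $(K')^D$ sequences. A training transcript in which no meta-episode covers $w$ has the same probability under $f_w$ and $f_0$, because the distinct bits it reveals are independent and uniform under both.

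For the learner's output $\pi$, this gives

$$\Pr_{f_w}(\mathcal R(\pi)<1/4)\le\Pr_{f_0}(w\text{ is covered})+\Pr_{f_0}(\nu_\pi(w)>1/2).$$

Averaging over $w$ yields $3/4\le(N(K')^D+1)/A^D$. Since $A^D\ge2$, we conclude that $N\ge\frac14(A/K')^D$. ∎
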